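# A 22/23 Barrier for Small LP Formulations of the Asymmetric Maximum TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewenstein and Sviridenko obtained a $\frac58$ approximation for the asymmetric maximum TSP by rounding a small LP, and suggested strengthening that LP with further valid inequalities. We bound what small LPs can achieve. We allow arbitrary extra variables and require only that the constraints do not depend on the weights.

We prove that (1) for some $\delta>0$ and all large $N$, such an LP on $N$ vertices needs $2^{N^\delta}$ inequalities to have integrality ratio $\frac{22}{23}$, even for weights 0 and 1, and (2) the supremum of the ratios attainable in polynomial size is the limit of the ratios of one explicit Sherali–Adams hierarchy. No complexity assumption is used.

## 1 Introduction

**Problem Formulation** An instance of Max TSP is a complete directed graph with nonnegative edge weights $w$. We write $opt(w)$ for the largest weight of a tour.

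We use the model of [3, 2]. An *LP formulation* on $N$ vertices consists of a polyhedron $Q$ of any dimension, a point $z^T\in Q$ for each tour $T$, and an affine function $\ell_w$ for each $w$, such that $\ell_w(z^T)=w(T)$. Neither $Q$ nor $z^T$ depends on $w$. The *size* of the formulation is the number of inequalities defining $Q$. It has *guarantee* $\rho$ on a class of weights if $opt(w)\ge\rho\cdot\max_Q\ell_w$ for every $w$ in the class.

**Motivation** The algorithm of Lewenstein and Sviridenko [11] starts from the cycle cover LP with the two-cycle constraints $x_{uv}+x_{vu}\le1$. Their paper ends by proposing to add more TSP inequalities, above all the subtour elimination constraints. Their LP is a formulation of polynomial size, and so is the subtour LP when it is written with flows. This raises two questions.

1. How good a guarantee can a small formulation have?
2. Which constraints should one add in order to reach that guarantee?

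The first question also arises for two applications discussed in [11], maximal compression and the minimum asymmetric TSP with small distances.

**Previous Results:** Kaplan, Lewenstein, Shafrir and Sviridenko [8] improved the factor $\frac58$ to $\frac23$, and Paluch [13] gave a combinatorial $\frac7{10}$ approximation. For weights 0 and 1, Bläser [1] obtained $\frac34$. Karpinski and Schmied [9] proved that beating $\frac{203}{204}$ is NP-hard.

For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer [3] showed that polynomial-size LPs are no stronger than constant levels of the Sherali–Adams hierarchy [15]. Kothari, Meka and Raghavendra [10] extended the connection to weakly exponential size. Braun, Pokutta and Zink [2, Section 8] pointed out why these theorems do not pass to the TSP through the usual reductions: the tour that encodes an assignment depends on the instance.

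Pelleriti and Pokutta [14] recently overcame this obstacle by a different method. They showed that LPs and semidefinite programs need size $2^{\Omega(N)}$ to approximate the symmetric $\{1,2\}$-TSP within $1.0088$. Under the $2-\rho$ reduction described in [11], this corresponds to the guarantee $0.9912$ for Max TSP. It is the best earlier bound on general formulations that we know of.

**Our results:** We prove that guarantee $\frac{22}{23}\approx0.9565$ requires LP size $2^{N^\delta}$, even for weights 0 and 1 (Theorem 1). The loss is about five times that of [14], although our size bound is weaker and does not cover semidefinite programs. The same size bound holds for maximal compression at $\frac{22}{23}$, with strings of length four over an unbounded alphabet. It also holds for the minimum asymmetric TSP with the triangle inequality at $\frac{24}{23}$, with distances in $\{0,1,2\}$.

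We answer the second question up to an arbitrarily small loss in the guarantee. Among formulations of polynomial size, it suffices to multiply a constant number of degree and nonnegativity constraints together and to forbid short cycles (Theorem 2).

The main new step concerns the obstacle noted in [2]. A tour can be cut into short paths at little cost. Short paths can be hidden among random decoy paths, and a tour through all of them reveals very little about the instance.

## 2 Lower Bound and Analysis

This section proves both theorems from one lemma, whose proof is postponed to Section 4.

Let $K(V)$ be the set of all edges on $V$. A *path set* is a subset of $K(V)$ that forms vertex-disjoint paths (in [11] such a set is called 1-path-colorable). For $N>|V|$, a *padded copy* of $w$ is obtained by placing $V$ injectively among $N$ vertices and giving all other edges weight 0. Every padded copy $w'$ satisfies $opt(w')\le opt(w)$, since a tour on the $N$ vertices induces a path set on $V$.

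### 2.1 The Lifted LP and Proof Outline

A *literal* is one of the expressions $x_{uv}$, $\;1-\sum_v x_{uv}$ and $1-\sum_u x_{uv}$. To *linearize* a polynomial, replace each monomial by a variable $x_F$ if its edges form a path set $F$, and by 0 otherwise.

<u>LIFTED LP OF LEVEL $k$</u>

Max $\sum_{e\in K(V)} w_e\,x_{\{e\}}$ subject to

- $x_\emptyset=1$,
- the linearization of every product of at most $k$ literals is nonnegative.

We denote the optimal value by $SA_k(w)$. This is the Sherali–Adams construction with the slacks of the degree constraints admitted as factors. Level 2 already implies the two-cycle constraints. If $|V|>k$, then any $k$ edges of a tour form a path set, so every tour gives a feasible point. The LP is therefore a formulation of size $|V|^{O(k)}$.

The monomials $\prod_{e\in F}x_e$, with $F$ a path set, form a basis of the real functions on path sets. We may thus view a feasible solution as a linear functional $\tilde E$ on these functions, with $\tilde E1=1$, that is nonnegative on products of at most $k$ literals. Conversely, every such functional gives a feasible solution.

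A *probe* asks which edge, if any, leaves a given vertex, or which edge enters it. A nonnegative function $f$ that can be computed with $k$ adaptive probes is a nonnegative combination of products of at most $k$ literals. Hence $\tilde Ef\ge0$.

**Lemma 1 (Transfer Lemma)** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $w\neq0$ be an instance on $n>k\ge C$ vertices, and let $N\ge n^C$. If an LP formulation on $N$ vertices satisfies*
$$\max_Q\ell_{w'}\le(1-\varepsilon)\,SA_k(w)$$
*for every padded copy $w'$ of $w$, then its size is at least $N^{k/C}$.*

<u>PROOF OUTLINE</u>

**Step 1.** Turn a random 4-regular graph on $n$ nodes into an instance with $opt\le2.869\,n$.

**Step 2.** Show that $SA_k$ is close to $3n$ for $k=n^{\Omega(1)}$.

**Step 3.** Apply the Transfer Lemma.

Steps 2 and 3 both need a local way of cutting paths.

**Lemma 2 (Cutting Lemma)** *For every $\varepsilon\in(0,1)$ there is an integer $L=L(\varepsilon)\ge2$ with the following property. Let $F$ be an edge set with indegrees and outdegrees at most 1 and with no cycle of length at most $L$. Mark each vertex independently with probability $\varepsilon/2$ and delete the edges leaving marked vertices. Let $F^\circ$ consist of the remaining components that are paths on at most $L$ vertices. Then*

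1. *each edge of $F$ lies in $F^\circ$ with probability at least $1-\varepsilon$, and*
2. *the path of $F^\circ$ through a vertex $v$, if there is one, is determined by the marks and by following $F$ for $L$ steps in each direction from $v$.*

**Proof:** Choose an even $L$ with $(1-\varepsilon/2)^{L/2}\le\varepsilon/4$. An edge $(u,v)$ can be lost only if $u$ is marked, or $u$ is preceded in $F$ by $L/2$ unmarked vertices, or $u$ is followed by $L/2$ unmarked vertices. These events have total probability at most $\varepsilon$. For the second claim, the two walks from $v$ reveal either the whole component of $v$ or more than $L$ of its vertices. □

### 2.2 The Instance

Let $X$ be a simple 4-regular graph. To keep it apart from the TSP instance, we say that it has $n$ *nodes* and $2n$ *links*. By Petersen's theorem the links split into a red and a blue 2-factor. Orient every cycle of each factor cyclically.

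The instance $w_X$ has three vertices $v_R,v_0,v_B$ for each node $v$. The following edges have weight 1, and all others have weight 0.

- *Inner edges:* the 2-cycle on $\{v_R,v_0\}$ and the 2-cycle on $\{v_0,v_B\}$.
- *Outer edges:* $(u_R,v_R)$ for each red link $u\to v$, and $(u_B,v_B)$ for each blue link $u\to v$.

Storing a bit in the direction of a two-way path is a standard device in TSP reductions; see, for example, [9].

For a sign vector $\sigma\in\{\pm1\}^n$ define an edge set $F(\sigma)$ as follows. At node $v$ take the path $v_B,v_0,v_R$ if $\sigma_v=+1$, and the reverse path otherwise. Then add every outer edge that shares neither its tail nor its head with a chosen inner edge. Thus a red link $u\to v$ contributes an edge exactly when $(\sigma_u,\sigma_v)=(+1,-1)$, and a blue link exactly when $(\sigma_u,\sigma_v)=(-1,+1)$. All indegrees and outdegrees in $F(\sigma)$ are at most 1.

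**Lemma 3** $\;opt(w_X)\le 2n+\frac12\,\mathrm{maxcut}(X)$.

**Proof:** Around an oriented cycle the sign changes from $+1$ to $-1$ as often as it changes back. Hence exactly half of the links cut by $\sigma$ contribute an edge, and $F(\sigma)$ has weight $2n+\frac12\mathrm{cut}(\sigma)$.

Now consider the edges of weight 1 in a tour. At each node, the inner edges among them lie in one of the two paths above. Choose $\sigma$ accordingly and add the missing inner edges. Each added edge shares its tail or head with at most one outer edge, which we delete if it is present. The weight does not decrease, and the result is a subset of $F(\sigma)$. □

**Lemma 4** *Let $g=\lfloor\frac18\log_2n\rfloor$. For all large $n$ there is a simple 4-regular graph $X$ on $n$ nodes such that $opt(w_X)\le2.869\,n$, and such that deleting at most $n^{2/3}$ links leaves a graph $X'$ of girth greater than $2g$.*

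**Proof:** Choose $X$ uniformly at random. Coja-Oghlan, Loick, Mezei and Sorkin [5, Corollary 1.3 and Table 1] prove that with high probability a maximum cut contains at most a fraction $0.8683+o(1)$ of the links. We use only the weaker bound $0.869$. With Lemma 3 it gives the first claim.

In the pairing model there are at most $(12n)^j$ potential cycles of length $j\le2g$, and each appears with probability at most $(3n)^{-j}$. The expected number of cycles of length at most $2g$ is therefore $O(4^{2g})=O(\sqrt n)$. The pairing is simple with probability bounded away from 0 [16]. So with high probability $X$ has at most $n^{2/3}$ such cycles, and we delete a link from each. □

### 2.3 A Fractional Solution

We first construct local distributions of signs that cut almost every link. Such distributions go back to Fernandez de la Vega and Kenyon-Mathieu [6], and the Gaussian construction below follows Charikar, Makarychev and Makarychev [4]. We include a proof of the version we need.

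**Lemma 5** *Let $X'$ have girth greater than $2g$. Let $\eta\in(0,1)$ and $\kappa\ge2$ satisfy $\kappa^5(g+1)^2(1-\eta)^g\le\eta$. Then there is a linear functional $E'$ on the functions of $\sigma$, with $E'1=1$, such that*

1. *$E'f\ge0$ whenever $f\ge0$ depends on at most $\kappa$ signs, and*
2. *$E'\,\mathbf 1[\sigma_u=+1,\ \sigma_v=-1]\ge\frac1{2\pi}\arccos(-1+2\eta)$ whenever $u$ and $v$ are adjacent in $X'$.*

**Proof:** Define a matrix $\Sigma$ by $\Sigma_{uv}=(\eta-1)^{\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)\le g$, and $\Sigma_{uv}=0$ otherwise. We claim that $\Sigma+\eta I$ is positive semidefinite on every set $S$ of at most $\kappa$ nodes.

By the girth assumption, a path with at most $g$ links is determined by its ends and is a shortest path. Let $J$ be the union of all such paths with both ends in $S$. It has at most $\kappa^2(g+1)$ nodes. Keep each link of $J$ independently with probability $1-\eta$. For $u,v\in S$, put $M_{uv}=(-1)^{\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)\le g$ and the shortest path between them survives, and $M_{uv}=0$ otherwise. The expectation of $M$ is the restriction of $\Sigma$ to $S$.

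Some path with $g$ links survives with probability at most $\kappa^4(g+1)^2(1-\eta)^g\le\eta/\kappa$. In that event we use only that the eigenvalues of $M$ are at least $-\kappa$. Otherwise the surviving graph is a forest in which every path has fewer than $g$ links. Then $M$ is a sum of matrices $\xi\xi^\top$, one for each tree, where $\xi$ is a proper $\pm1$ coloring of the tree restricted to $S$. So $M$ is positive semidefinite. Taking expectations proves the claim.

On $S$, take the signs of a centered Gaussian vector with covariance $(\Sigma+\eta I)/(1+\eta)$. These distributions agree on common subsets. Define $E'\prod_{v\in S}\sigma_v$ to be the corresponding moment if $|S|\le\kappa$, and 0 otherwise. This gives the first property.

Two standard Gaussians with correlation $r$ have signs $(+1,-1)$ with probability $\frac1{2\pi}\arccos r$. For adjacent nodes $r=-\frac{1-\eta}{1+\eta}\le-1+2\eta$, which gives the second property. □

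**Lemma 6** *For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ such that, for all large $n$, the graph $X$ of Lemma 4 satisfies $SA_k(w_X)\ge(1-\varepsilon)\,3n$ with $k=\lfloor n^\gamma\rfloor$.*

**Proof:** Fix a small $\eta>0$ and let $L=L(\eta)$. Since $(1-\eta)^g=n^{-\Omega(1)}$, Lemma 5 applies to $X'$ with $\kappa=\lfloor n^{2\gamma}\rfloor$ for some $\gamma=\gamma(\eta)\in(0,1)$.

Let $F'(\sigma)$ be $F(\sigma)$ without the outer edges of the deleted links. A cycle of $F'(\sigma)$ projects onto a cycle of $X'$, so it is longer than $L$ when $n$ is large. The Cutting Lemma therefore applies. For a function $f$ on path sets, put
$$\tilde Ef=E'\big[\,\mathbb E_{\rm marks}\,f(F'(\sigma)^\circ)\,\big].$$

By the second part of the Cutting Lemma, the value of a literal on $F'(\sigma)^\circ$ depends only on the marks and on the signs within distance $L+1$ of one node. There are at most $5^{L+1}$ such signs. Since $k\cdot5^{L+1}\le\kappa$ for large $n$, the functional $\tilde E$ is feasible at level $k$.

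For each edge $e$, the function
$$\Pr_{\rm marks}[e\in F'(\sigma)^\circ]-(1-\eta)\,\mathbf 1[e\in F'(\sigma)]$$
is nonnegative and depends on at most $\kappa$ signs. Hence the value of $\tilde E$ is at least
$$(1-\eta)\,E'\big[w_X(F'(\sigma))\big]\ \ge\ (1-\eta)\Big(2n+(2n-n^{2/3})\,\frac{\arccos(-1+2\eta)}{2\pi}\Big).$$
This is at least $(1-\varepsilon)3n$ when $\eta$ is small and $n$ is large. □

### 2.4 Putting it all together

**Theorem 1** *There is $\delta>0$ such that, for all large $N$, every LP formulation of Max TSP on $N$ vertices with guarantee $\frac{22}{23}$ on weights in $\{0,1\}$ has size at least $2^{N^\delta}$.*

**Proof:** Let $\varepsilon=10^{-5}$, and take $C$ from Lemma 1 and $\gamma$ from Lemma 6. Put $n=\lfloor N^{1/C}/3\rfloor$ and $k=\lfloor n^\gamma\rfloor$, and let $X$ be as in Lemma 4. The instance $w_X$ has $3n\le N^{1/C}$ vertices. Every padded copy $w'$ of it satisfies
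$$\max_Q\ell_{w'}\le\tfrac{23}{22}\cdot2.869\,n<2.9995\,n<(1-\varepsilon)^2\,3n\le(1-\varepsilon)\,SA_k(w_X).$$
By the Transfer Lemma the size is at least $N^{k/C}$. For large $N$ this exceeds $2^{N^\delta}$ with $\delta=\gamma/(2C)$. □

Let $\rho_k$ be the infimum of $opt(w)/SA_k(w)$ over all instances $w\ne0$ on more than $k$ vertices. This sequence is nondecreasing, and we call its limit $\rho^*$. Lemmas 4 and 6 show that $\rho^*\le2.869/3<\frac{22}{23}$.

**Theorem 2** *If $\rho<\rho^*$, then a fixed level of the lifted LP is a polynomial-size formulation with guarantee $\rho$ for all large $N$. If $\rho>\rho^*$, then LP formulations with guarantee $\rho$ on all nonnegative weights have size $N^{\omega(1)}$.*

**Proof:** For the first statement take $k$ with $\rho_k\ge\rho$.

For the second, choose $\varepsilon$ with $\rho^*<(1-\varepsilon)\rho$, and take $C$ from Lemma 1. For each $k\ge C$ there is an instance $w\neq0$ on more than $k$ vertices with $opt(w)\le(1-\varepsilon)\rho\,SA_k(w)$. On its padded copies, a formulation with guarantee $\rho$ has value at most $opt(w)/\rho\le(1-\varepsilon)SA_k(w)$. Its size is therefore at least $N^{k/C}$ for all large $N$. Here $k$ is arbitrary and $C$ does not depend on $k$. □

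## 3 Maximal compression and minimum asymmetric TSP

Maximal compression is Max TSP with strings as vertices and overlap lengths as weights.

**Corollary 1** *Theorem 1 remains true when the weights in $\{0,1\}$ are replaced by the overlap weights of sets of strings of length four over an unbounded alphabet.*

**Proof:** Modify $w_X$ by removing each $v_0$ and joining $v_R$ and $v_B$ by a 2-cycle whose edges have weight 2. In the proof of Lemma 3, an added inner edge now gains 2 and displaces at most two outer edges. So that lemma still holds. Lemmas 4 and 6 follow as before.

It remains to realize these weights by strings. Use the links of $X$ as letters. Let $a,a'$ be the red links entering and leaving $v$, and let $e,e'$ be the blue links entering and leaving $v$. Put
$$v_R=a\,e'\,e\,a',\qquad v_B=e\,a'\,a\,e'.$$
These two strings overlap by exactly 2 in each direction. Strings of different nodes share at most one letter, since $X$ is simple. Each link is the last letter of exactly one string and the first letter of exactly one string, namely the tail and the head of its outer edge. So the overlaps are exactly the required weights. Padded copies are obtained by adding strings made of fresh letters. □

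A formulation of a minimization problem has guarantee $\alpha\ge1$ if its optimal value is always at least $1/\alpha$ times the true optimum.

**Corollary 2** *For all large $N$, every LP formulation of the minimum asymmetric TSP that has guarantee $\frac{24}{23}$ on distances in $\{0,1,2\}$ satisfying the triangle inequality has size at least $2^{N^\delta}$.*

**Proof:** Let $w'$ be a padded copy of the instance $w_X$ from Theorem 1, placed on a set $U$ of $3n$ vertices. For $u\ne v$ define the distance from $u$ to $v$ to be $\mathbf 1[u\in U]+\mathbf 1[v\in U]-w'_{uv}$. Every edge with an end in $U$ has length at least 1, which implies the triangle inequality.

A tour $T$ has length $6n-w'(T)\ge3.131\,n$. If $\ell$ is the objective for these distances, then $6n-\ell$ is an objective for $w'$. Its maximum over $Q$ is at most $6n-\frac{23}{24}\cdot3.131\,n<2.9995\,n$. We conclude as in Theorem 1. □

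The padding uses distance 0, so this corollary does not cover the $\{1,2\}$-TSP.

## 4 Proof of the Transfer Lemma

As in [3], we place the instance at random and show that the fractional solution is almost nonnegative on each slack function of the formulation. Splitting a function into a part that depends on few coordinates and a rapidly decaying remainder is the strategy of [7, 10]. What is needed here in addition is a way to hide the instance from the tours.

Scale $w$ so that $SA_k(w)=1$. A single edge is a path set, so every weight is at most 1, and the total weight $W$ is at most $n^2$. Let $L=L(\varepsilon/2)$. Let $\mathcal P$ be the set of all directed paths in $K(V)$ with between 2 and $L$ vertices, and let $b=|\mathcal P|$. Then $n\le b<n^{L+1}$. Put
$$d=\Big\lfloor\frac{k}{2L(L+1)}\Big\rfloor,\quad H=(b+1)^{L+2},\quad t=\lfloor N^{1/21}\rfloor,\quad s=t^6,\quad m=t^{20}.$$
By choosing $C$ large in terms of $\varepsilon$ we ensure that
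$$d\ge200,\qquad t\ge H^6,\qquad t\ge4/\varepsilon,\qquad nm\le N\le t^{22}.$$
Note also that $L,d\le n\le b$.

**Passing to short paths** A *packing* is a set of vertex-disjoint members of $\mathcal P$. The *state* of a vertex in a packing $Y$ is the path of $Y$ that contains it, or "uncovered". The functions $y_A(Y)=\mathbf 1[A\subseteq Y]$, with $A$ a packing, form a basis of the functions on packings. We write $y_P$ for $y_{\{P\}}$.

Let $\tilde E$ be an optimal solution of level $k$. For a function $\phi$ on packings put $\hat E\phi=\tilde E[\mathbb E_{\rm marks}\,\phi(F^\circ)]$. Then $\hat E1=1$, and the following hold.

**(P1)** $\hat E\phi\ge0$ if $\phi\ge0$ depends on the states of at most $(L+1)d$ vertices.

**(P2)** $\hat E\sum_P w(P)\,y_P\ge1-\varepsilon/2$.

Property (P1) holds because each state is found with $2L$ probes of $F$. Property (P2) holds because $\Pr[e\in F^\circ]-(1-\varepsilon/2)x_e$ is nonnegative and is computed with $2L$ probes.

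The indicator of a state of $v$ is either $y_P$ or $1-\sum_{P\ni v}y_P$. So (P1) and (P2) involve only the values $\hat Ey_A$ with $|A|\le(L+1)d$. We reset all the other values to 0. Since $y_A$ depends on the states of $|A|$ vertices, we obtain:

**(P3)** $0\le\hat Ey_A\le1$ for every packing $A$.

**Hiding a packing among decoys** Identify $V\times[m]$ with a subset of the $N$ vertices. A *placement* $p\in[m]^V$ defines the padded copy $w_p$ on the vertices $(v,p_v)$.

A *slot* is a pair $(P,j)\in\mathcal P\times[s]$. A *table* $\omega$ assigns to each slot a tuple $\omega_{P,j}\in[m]^{V(P)}$. This tuple describes a *copy* of $P$, namely the path through the vertices $(v,\omega_{P,j}(v))$.

To *plant* a packing $Y$ at $p$, start with a uniformly random table. For each $P\in Y$ independently, choose $j\in[s]$ uniformly and overwrite $\omega_{P,j}$ with the restriction $p|_P$. For a function $f$ on tables, let $f_p(Y)$ be the expectation of $f$ on the resulting table. This number depends on $p$ only through the vertices of $Y$.

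For packings $A$ and $B$ on disjoint vertex sets, define
$$\Delta_Af_p(B)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f_p(B\cup A').$$
The next lemma shows that these differences are usually small. Its proof adapts the moment argument behind the level-$k$ inequalities (see [12]).

**Lemma 7** *Let $g$ be a function on tables with $t^{-d}\le g\le2$. Let $A\ne\emptyset$ and $B$ be packings on disjoint vertex sets. Fix $p$ outside $V(A)$ and choose it uniformly on $V(A)$. Then*
$$\mathbb E\,|\Delta_Ag_p(B)|\le t^{-2|A|}\,g_p(B).$$

**Proof:** Plant $B$ and average $g$ over all slots that do not belong to paths of $A$. This leaves a function $h$ of the slots of $A$. It satisfies $0\le h\le2$ and has mean $\mu=g_p(B)\ge t^{-d}$.

The paths of $A$ are disjoint, so $\xi=(p|_P)_{P\in A}$ has independent uniform components. For $J=(j_P)\in[s]^A$ write $\omega_J=(\omega_{P,j_P})_{P\in A}$ and $h_J(\xi)=\mathbb E[h\mid\omega_J=\xi]$. Let $\mathbb E_P$ denote averaging over the component $\xi_P$, and let $\Pi=\prod_{P\in A}(1-\mathbb E_P)$. This operator is self-adjoint. Overwriting a slot with a uniform tuple does not change the distribution of the table. Therefore
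$$\Delta_Ag_p(B)=s^{-|A|}\sum_J(\Pi h_J)(\xi).$$

Let $\varphi(\xi)$ be the sign of this quantity, and let $\psi=\Pi\varphi$. Then $|\psi|\le2^{|A|}$, and $\mathbb E_P\psi=0$ for every $P\in A$. By self-adjointness,
$$\mathbb E\,|\Delta_Ag_p(B)|=\mathbb E_\omega[hZ],\qquad\text{where } Z=s^{-|A|}\sum_J\psi(\omega_J).$$

Put $q=1+d\log_2t$. Independent, identically distributed variables $\zeta_1,\dots,\zeta_s$ of mean zero satisfy
$$\Big\|\frac1s\sum_j\zeta_j\Big\|_q\le2\sqrt{q/s}\;\|\zeta_1\|_q ,$$
by symmetrization and Khintchine's inequality. Fix $P\in A$ and condition on the slots of the other paths. Then $Z$ is an average of this kind, where $\zeta_j$ is the average of $\psi(\omega_J)$ over the $J$ with $j_P=j$. So we may fix $j_P=1$ at the cost of a factor $2\sqrt{q/s}$ in the norm. Doing this for each path in turn gives $\|Z\|_q\le(4\sqrt{q/s})^{|A|}$.

We also have $\|h\|_{q/(q-1)}\le\mu\,(2/\mu)^{1/q}\le2\mu$. Hölder's inequality now gives $\mathbb E[hZ]\le(8\sqrt{q/s})^{|A|}\mu$. Finally $64q\le t^2$, so $8\sqrt{q/s}\le t^{-2}$. □

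**Lemma 8 (Positivity Lemma)** *Let $f$ be a function on tables with $0\le f\le1$. Then $\hat Ef_p\ge-3t^{-d/2}$ for all but a fraction $t^{-d/2}$ of the placements $p$.*

**Proof:** Let $g=f+t^{-d}$. For each $p$ we build a decision tree that queries the states of an unknown packing $Y$.

At a node of the tree, let $B$ be the set of paths found so far, and let $I$ consist of the queried vertices together with $V(B)$. If $Y$ reaches this node, then the paths of $Y$ that meet $I$ are exactly those of $B$. Call a nonempty packing $A$ that avoids $I$ *significant* if
$$|\Delta_Ag_p(B)|>t^{-|A|}g_p(B).$$
If there is no significant packing, the node is a leaf. Otherwise choose one, query all vertices of $V(A)$, and charge a *cost* of $|A|$.

*The tree is usually shallow.* A *history* is a sequence of nonempty packings $A_1,A_2,\dots$, each followed by answers to its queries, in which each $A_i$ avoids the set $I$ formed by the earlier steps. We consider only histories whose answers are consistent with some packing. The set of histories does not depend on $p$. A history of total cost $j$ is specified by $j$ paths, a division of them into consecutive groups, and at most $Lj$ answers. So there are at most $(2b)^j(b+1)^{Lj}\le H^j$ of them.

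Fix a history. Whether $A_1,\dots,A_{i-1}$ are significant at their steps depends only on coordinates of $p$ outside $V(A_i)$. Given those coordinates, Lemma 7 and Markov's inequality show that $A_i$ is significant with probability at most $t^{-|A_i|}$. Hence a history of cost $j$ occurs in the tree with probability at most $t^{-j}$. The probability that some branch has cost at least $d$ is at most
$$\sum_{j\ge d}(H/t)^j\le t^{-d/2}.$$

*A shallow tree gives the bound.* Suppose that all branches have cost less than $d$. Then there are at most $H^d$ leaves. Fix a leaf with its sets $I$ and $B$, and let $\chi(Y)$ indicate that $Y$ reaches it. By Möbius inversion,
$$\chi\,g_p=g_p(B)\,\chi+\sum_{A}\Delta_Ag_p(B)\,\chi\,y_A,$$
where $A$ ranges over the nonempty packings that avoid $I$. None of these is significant, and at most $b^j$ of them have $j$ paths.

The function $\chi$ is a product of at most $Ld$ state indicators. For $|A|\le d$, property (P1) therefore gives $0\le\hat E(\chi y_A)\le\hat E\chi$. So the first term and the terms with $|A|\le d$ together contribute at least
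$$g_p(B)\cdot\hat E\chi\cdot\Big(1-\sum_{j\ge1}(b/t)^j\Big)\ge0.$$

For $|A|>d$, expand $\chi$ into at most $(b+1)^{Ld}\le H^d$ signed monomials. Property (P3) gives $|\hat E(\chi y_A)|\le H^d$. Since $g_p(B)\le2$, these terms contribute at least
$$-2H^d\sum_{j>d}(b/t)^j\ge-2H^d(b/t)^d.$$

Summing over the leaves gives $\hat Eg_p\ge-2(H^3/t)^d\ge-2t^{-d/2}$. The lemma follows because $f_p=g_p-t^{-d}$. □

**From a formulation to functions on tables** Suppose the formulation in Lemma 1 has size $R$. For each $p$, the inequality $\ell_{w_p}\le1-\varepsilon$ is valid for $Q$. By Farkas' lemma, as in [17], the function $T\mapsto1-\varepsilon-w_p(T)$ is a nonnegative combination of the constant 1 and the $R$ slacks of the point $z^T$. Only the coefficients depend on $p$.

Let $\Gamma(\omega)$ be the number of pairs of slots whose copies share a vertex. If $\Gamma(\omega)=0$, fix a tour $T(\omega)$ that contains all $bs$ copies. Otherwise fix an arbitrary tour $T(\omega)$. For an edge $e$ on the $N$ vertices, let $\nu_e(\omega)\le bs$ be the number of copies that contain $e$. In both cases
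$$\mathbf 1[e\in T(\omega)]-\nu_e(\omega)+bs\,\Gamma(\omega)\ \ge\ 0.$$
Add these functions, with coefficients $w_p(e)$, to $1-\varepsilon-w_p(T(\omega))$. This gives an identity
$$\Phi^{(p)}(\omega):=1-\varepsilon-\sum_ew_p(e)\,\nu_e(\omega)+Wbs\,\Gamma(\omega)=\sum_{i=1}^{M}\lambda_i(p)\,f^{(i)}(\omega).\tag{1}$$
Here $M\le R+N^2$, the coefficients $\lambda_i(p)$ are nonnegative, and the functions $f^{(i)}$ are nonnegative and do not depend on $p$.

Discard the functions that vanish identically, and scale the others to have maximum 1. Evaluating (1) at a maximizer of $f^{(i)}$ gives
$$\lambda_i(p)\le1+n^2(bs)^3\le t^{19}.\tag{2}$$

**Comparing the two sides** We plant $Y$ at $p$ on both sides of (1) and apply $\hat E$.

Consider the left side first. The sum $\sum_ew_p(e)\nu_e$ is the total $w_p$-weight of all the copies. The expected weight of the $s$ copies of $P$ depends on $Y$ only through $y_P$, and it is at least $w(P)y_P$. By (P1) and (P2), the sum receives a value of at least $1-\varepsilon/2$.

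Next take two distinct slots, belonging to paths $P$ and $P'$. The probability that their copies meet depends on $Y$ only through $y_P$ and $y_{P'}$. If both slots are overwritten, the copies are disjoint, because $Y$ is a packing. Otherwise one of the two tuples is uniform and independent of the other. So the probability is at most $L/m$. By (P1), the term $Wbs\,\Gamma$ receives a value of at most $n^2(bs)^3L/m\le1/t$. Altogether, for every $p$,
$$\hat E\,\Phi^{(p)}_p\le(1-\varepsilon)-(1-\varepsilon/2)+1/t\le-1/t.\tag{3}$$

Now consider the right side. If $M<t^{d/2}$, the Positivity Lemma provides a single placement $p$ with $\hat Ef^{(i)}_p\ge-3t^{-d/2}$ for all $i$. For this placement, (1) and (2) give
$$\hat E\,\Phi^{(p)}_p\ge-3M\,t^{19-d/2}.$$
Together with (3) this forces $M\ge t^{d/2-21}$. The same bound is trivial if $M\ge t^{d/2}$. Since $d\ge200$ and $N\le t^{22}$,
$$R\ \ge\ t^{d/2-21}-t^{44}\ \ge\ t^{d/4}\ \ge\ N^{d/88}.$$
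This is at least $N^{k/C}$ once $C\ge352\,L(L+1)$, which proves Lemma 1. □

## 5 Conclusion

The power of polynomial-size LP formulations for Max TSP is described by a single constant $\rho^*$, and $\rho^*<\frac{22}{23}$. We do not know its value. By Theorem 2, the lifted LP is the only one that needs to be studied in order to determine it. That theorem concerns LP values, and it does not supply a rounding algorithm.

Our bounds leave open what can be achieved by semidefinite programs, by LPs whose constraints are chosen after the weights are seen, and by exponentially large LPs solved through separation. In particular, we do not know whether it is NP-hard to approximate Max TSP within $\frac{22}{23}$.
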